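\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\numberwithin{equation}{section}
\title{\bf Growth Laws for Stochastic Linear-Quadratic Optimal Control Problems with Poisson Jumps without Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{myex}{Example}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We determine how the optimal cost of a stochastic linear-quadratic problem with Poisson jumps grows with the horizon $T$. The coefficients are constant, the running cost is positive definite and the terminal weight is nonnegative. No stabilizability is assumed. We prove that the solution of the Riccati integral-differential equation satisfies $\log P(T)=T\Gamma+O(\log T)$ for a symmetric matrix $\Gamma\ge0$. For each nonzero initial state in the kernel of $\Gamma$, the optimal cost is asymptotic to $cT^r$ with $c>0$ and $r$ rational, and the cost discounted at rate $\eps$ has exact order $\eps^{-r}$. Logarithmic and intermediate growth are therefore impossible. Every nonnegative rational number occurs as an exponent. Among systems of dimension $n$ with $\Gamma=0$, the exponent can equal $2^{n-1}$ and is always less than $4^n$. An example shows that the long-run average value and the vanishing-discount value can be finite and different.

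\vspace{2mm}

\noindent{\bf Keywords:}\quad stochastic linear-quadratic optimal control, Poisson random measure, Riccati integral-differential equation, long-time behavior, Tauberian theorem, o-minimal structure

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 49N10, 93E20, 34D05, 03C64

\section{Introduction}

Since the work of Wonham \cite{Wonham1968} and Bismut \cite{Bismut1976}, the {\it stochastic linear-quadratic} (SLQ) optimal control problem has been studied through its Riccati equation, which gives both the optimal feedback and the optimal cost. Chen et al. \cite{ChenLiZhou1998} extended the theory to indefinite weights, and Sun et al. \cite{SLY2016} related regular solvability of the Riccati equation to closed-loop solvability.

For {\it SLQ problems with Poisson jumps} (SLQP problems) and deterministic coefficients, Li and Shi \cite{LiShi2022} characterized closed-loop solvability on a finite horizon by a {\it Riccati integral-differential equation} (RIDE). Random coefficients were treated by Zhang et al. \cite{ZhangDongMeng2020} and by Ding et al. \cite{DWXZ2026}. Among the questions proposed in \cite{LiShi2022} is the infinite horizon. For constant coefficients, this leads one to ask what happens to the solution of the RIDE as the horizon $T$ tends to infinity.

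The answer is known for mean-square stabilizable systems. With positive definite weights, the solution converges exponentially fast to that of an algebraic Riccati equation. See Ait Rami et al. \cite{ACMZ2001} and Sun et al. \cite{SWY2022} for convergence results, Sun and Yong \cite{SY2018} and Mei et al. \cite{MWY2021} for infinite-horizon and ergodic problems, and Ding et al. \cite{DWuXZ2026} for infinite-horizon problems with jumps. All these results assume stabilizability. The recent preprint \cite{MSS2026} studies the subspace of initial states from which stabilization is possible.

Multiplicative noise can destroy stabilizability even when the drift is controllable. This is the uncertainty threshold principle of Athans et al. \cite{AKG1977}. Without noise, nonstabilizable systems can still be analyzed, because $P=YX^{-1}$ where $(X,Y)$ solves a linear ordinary differential equation with constant coefficients; see Callier and Willems \cite{CallierWillems1981} and Shayman \cite{Shayman1986}. With noise, this pair solves a coupled forward-backward stochastic system, and jumps may make $X$ singular, as stressed in \cite{LiShi2022}. To our knowledge, the growth of the optimal cost at and beyond the threshold has not been determined for general systems, even with Brownian noise alone.

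We study this question for the state equation of \cite{LiShi2022} with arbitrary constant coefficients, a positive definite running cost and a nonnegative terminal weight. Let $V(T,x)=\langle P(T)x,x\rangle$ be the optimal cost. Our contributions are the following.

(1) There is a symmetric matrix $\Gamma\ge0$ with $\log P(T)=T\Gamma+O(\log T)$. Thus every nonzero initial state has an exact exponential rate, up to a polynomial factor (Theorem \ref{main}).

(2) If this rate is zero, then $V(T,x)/T^r$ has a finite positive limit for some rational $r\ge0$, and the discounted value has exact order $\eps^{-r}$ (Theorems \ref{power} and \ref{main}). In particular, the optimal cost never grows like $\log T$, $T\log T$, $T^{\sqrt2}$ or $e^{\sqrt T}$. Corollary \ref{indef} treats constant nonhomogeneous terms and indefinite weights that admit a strict compensator.

(3) Every nonnegative rational exponent occurs. When $\Gamma=0$, the exponent can be $2^{n-1}$ in dimension $n$ and is always below $4^n$. When the rate is positive, irrational powers and logarithms do appear as corrections. Finally, $\lim_{T\to\infty}V(T,x)/T$ can differ from the vanishing-discount limit (Proposition \ref{bound} and Examples \ref{ex1}--\ref{ex4}).

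Several tools are borrowed. The monotonicity and concavity of the Riccati flow are classical; see Gaubert and Qu \cite{GaubertQu2014}. They yield the growth rate of the norm of $P(T)$, which is an escape rate in the sense of Gaubert and Vigeral \cite{GaubertVigeral2012} and equals the largest eigenvalue of $\Gamma$. Using real algebraic geometry to compare discounted and finite-horizon values is an idea of Bewley and Kohlberg \cite{BewleyKohlberg1976}. Bolte et al. \cite{BGV2015} extended it to o-minimal structures and obtained growth rates for monotone maps of the positive orthant. For dynamic programming with finitely many nonnegative matrices, see Zijm \cite{Zijm1987}. We also use the implicit scheme of Crandall and Liggett \cite{CrandallLiggett1971}, which amounts to randomizing the horizon as in Carr \cite{Carr1998}. The difficulty here is that the state of the flow is a matrix whose eigenvalues grow on different scales, and that the optimal gains may be unbounded. Errors must therefore be controlled relative to each scale. This is done in Propositions \ref{lower} and \ref{nondeg}.

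Section 2 formulates the problem and collects the tools. Section 3 contains the growth laws, their proofs and the examples. Section 4 lists what remains open.

\section{Problem formulation and preliminaries}

We write $\mathbb{S}^n$ for the symmetric $n\times n$ matrices and $\mathbb{S}^n_+$ for the positive semi-definite ones. Inequalities between symmetric matrices refer to the usual order, and $|\cdot|$ is the Euclidean or Frobenius norm. For $P\in\mathbb{S}^n$ we abbreviate
\[
P[x]=\langle Px,x\rangle .
\]
The notation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that eventually $K^{-1}g\le f\le Kg$. The letter $K$ denotes a positive constant that may change from line to line.

On a complete probability space, let $W$ be a one-dimensional Brownian motion, and let $N$ be an independent Poisson random measure on $\mathbf{E}\times\mathbb{R}_+$, $\mathbf{E}\subset\mathbb{R}^l$, with $\sigma$-finite characteristic measure $\pi$. Let $\tilde N$ be the compensated measure and $\mathbb{F}$ the augmented filtration of $(W,N)$. The set $\mathcal{U}$ of {\it admissible controls} consists of the $\mathbb{F}$-predictable $\mathbb{R}^m$-valued processes with $\mathbb{E}\int_0^T|u|^2ds<\infty$ for all $T$. The state equation is
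\begin{equation}\label{state}\left\{
\begin{aligned}
dX(s)&=\big[AX(s)+Bu(s)\big]ds+\big[CX(s)+Du(s)\big]dW(s)\\
&\qquad+\int_\mathbf{E}\big[F(e)X(s-)+G(e)u(s)\big]\tilde N(deds),\quad s\ge0,\\
X(0)&=x\in\mathbb{R}^n.
\end{aligned}\right.
\end{equation}
With $\ell(x,u)=Q[x]+2\langle Sx,u\rangle+R[u]$, the cost functional is
\begin{equation}\label{cost}
J(T,x;u(\cdot))=\mathbb{E}\bigg\{\int_0^T\ell(X(s),u(s))ds+H[X(T)]\bigg\}.
\end{equation}
Unless stated otherwise, the following assumptions are in force.

\textbf{(H1)} $A,B,C,D$ are constant matrices, and $F(\cdot),G(\cdot)$ are deterministic measurable functions with $\int_\mathbf{E}\big(|F(e)|^2+|G(e)|^2\big)\pi(de)<\infty$.

\textbf{(H2)} $Q,S,R,H$ are constant, $\ell$ is positive definite on $\mathbb{R}^{n+m}$, and $H\in\mathbb{S}^n_+$.

\textbf{Problem (SLQP)$_T$}. Given $x\in\mathbb{R}^n$, minimize (\ref{cost}) over $\mathcal{U}$.

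We denote its value by $V(T,x)$. For $\eps\ge0$, the {\it discounted value} is
\[
V_\eps(x)=\inf_{u(\cdot)\in\,\mathcal{U}}\mathbb{E}\int_0^\infty e^{-\eps s}\ell(X(s),u(s))ds\in[0,\infty].
\]

For $P\in\mathbb{S}^n$, put
\begin{align*}
\M(P;x,u)&=2\langle Px,Ax+Bu\rangle+P[Cx+Du]+\int_\mathbf{E}P[F(e)x+G(e)u]\pi(de),\\
\mathcal{R}(P)&=R+D^\top PD+\int_\mathbf{E}G(e)^\top PG(e)\pi(de),\\
\mathcal{L}(P)&=S+B^\top P+D^\top PC+\int_\mathbf{E}G(e)^\top PF(e)\pi(de).
\end{align*}
When $\mathcal{R}(P)>0$, and in particular on $\mathbb{S}^n_+$, define
\[
\G(P)=PA+A^\top P+C^\top PC+\int_\mathbf{E}F(e)^\top PF(e)\pi(de)+Q-\mathcal{L}(P)^\top\mathcal{R}(P)^{-1}\mathcal{L}(P).
\]
The integrals are linear in $P$, so $\G$ is a rational map for every choice of $\pi$. Moreover,
\begin{equation}\label{min}
\G(P)[x]=\min_{u\in\mathbb{R}^m}\big\{\ell(x,u)+\M(P;x,u)\big\},
\end{equation}
and the minimum is attained at $u=\Theta(P)x$, where $\Theta(P)=-\mathcal{R}(P)^{-1}\mathcal{L}(P)$. Written in terms of the remaining time, the RIDE of \cite{LiShi2022} is
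\begin{equation}\label{RIDE}
\dot P(t)=\G(P(t)),\quad t\ge0,\qquad P(0)=H.
\end{equation}

\begin{mydef}
A {\rm Riccati operator} is a map of the form (\ref{min}), for some control dimension and some data satisfying (H1)-(H2). A $C^1$ function $Y$ with values in $\mathbb{S}^n_+$ is a {\rm subsolution} for $\G$ if $\dot Y\le\G(Y)$, and a {\rm supersolution} if $\dot Y\ge\G(Y)$.
\end{mydef}

Let $Q'\ge0$, $L\in\mathbb{S}^n$, $\Psi>0$ and $\nu>0$. If $\G$ is a Riccati operator, then so are
\begin{equation}\label{ops}
\G(P)+Q'-LP-PL,\qquad \Psi^{-1}\G(\Psi P\Psi)\Psi^{-1},\qquad \G_\nu(P):=\G(P)-\nu^{-1}P^2 .
\end{equation}
The first changes $Q$ and $A$. The second changes the state coordinates. The third adds a control $v\in\mathbb{R}^n$ to the drift, at the running cost $\nu|v|^2$. We put $\G_\infty=\G$.

The following properties are standard.

\begin{mypro}\label{basic}
Let $\G$ be a Riccati operator.\\
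(i) $\G$ is concave on $\mathbb{S}^n_+$ and $\G(0)>0$. In particular, $\G(\theta P)\ge\theta\G(P)$ for $0\le\theta\le1$, and $\G(\theta P)\le\theta\G(P)$ for $\theta\ge1$.\\
(ii) If $Y$ is a subsolution, $Z$ is a supersolution and $Y(t_0)\le Z(t_0)$, then $Y(t)\le Z(t)$ for $t\ge t_0$.\\
(iii) Equation (\ref{RIDE}) has a unique solution on $[0,\infty)$. It satisfies $P(t)>0$ for $t>0$ and $V(T,x)=P(T)[x]$, and the feedback $u(s)=\Theta(P(T-s))X(s-)$ is optimal. The solution $P_0$ with $H=0$ is nondecreasing.\\
(iv) If $Y,Z\in\mathbb{S}^n_+$ and $\G(Y)\ge0\ge\G(Z)$, then $Z>0$ and $Y\le Z$.\\
(v) If $\{Y\in\mathbb{S}^n_+:\G(Y)\ge0\}$ is bounded, then $\G$ has a unique zero in $\mathbb{S}^n_+$, namely $\lim_{t\to\infty}P_0(t)$. This is the case whenever $\G(Z)\le0$ for some $Z\in\mathbb{S}^n_+$.
\end{mypro}

{\it Proof.} Part (i) follows from (\ref{min}).

Write $\M(P;x,\Theta x)=\mathcal{T}_\Theta(P)[x]$. Then $\mathcal{T}_\Theta(P)$ is the sum of $P(A+B\Theta)+(A+B\Theta)^\top P$ and a linear map that preserves $\mathbb{S}^n_+$. For continuous $\Theta(\cdot)$, variation of constants and Picard iteration show that $\dot\Delta\ge\mathcal{T}_\Theta(\Delta)$ and $\Delta(t_0)\ge0$ imply $\Delta(t)\ge0$ for $t\ge t_0$. Since $\G(Z)-\G(Y)\ge\mathcal{T}_{\Theta(Z)}(Z-Y)$, we obtain (ii).

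If $0\le P\le P'$ and $P[x]=P'[x]$, then $(P'-P)x=0$, so $\M(P'-P;x,u)\ge0$ for all $u$. Hence
\begin{equation}\label{touch}
0\le P\le P',\quad P[x]=P'[x]\quad\Longrightarrow\quad\G(P)[x]\le\G(P')[x].
\end{equation}

The local solution of (\ref{RIDE}) satisfies $\mathcal{T}_{\Theta(P)}(P)\le\dot P\le\mathcal{T}_0(P)+Q$. It therefore stays in $\mathbb{S}^n_+$ and cannot blow up. If $P(t)[x]=0$ with $t>0$ and $x\ne0$, then $\dot P(t)[x]=0$, whereas (\ref{touch}) gives $\dot P(t)[x]\ge\G(0)[x]>0$. The value and the optimal feedback follow from It\^o's formula and completion of squares, as in \cite[Theorem 3.2]{LiShi2022}. Since $P_0(h)\ge0$, (ii) gives $P_0(t+h)\ge P_0(t)$. This proves (iii).

In (iv), $Z>0$ follows from (\ref{touch}) and $\G(0)>0$. Let $\theta\in(0,1]$ be maximal with $\theta Y\le Z$. If $\theta<1$, then $\theta Y[x]=Z[x]$ for some $x\neq0$, and
\[
0\ge\G(Z)[x]\ge\G(\theta Y)[x]\ge\theta\G(Y)[x]+(1-\theta)\G(0)[x]>0,
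\]
which is absurd. For (v), $P_0$ is nondecreasing and stays in the given set, so it converges to a zero of $\G$. Uniqueness and the last assertion follow from (iv). $\qquad\Box$

\vspace{2mm}

We shall often use this consequence of (i)--(iii):
\begin{equation}\label{sub}
\mbox{if $Y$ is a subsolution for large $t$, then $P_0(t)\ge\theta Y(t)$ for some $\theta>0$ and all large $t$.}
\end{equation}
The next result reduces our questions to the case $H=0$.

\begin{mypro}\label{terminal}
There is $K$ such that $0\le\dot P_0(t)\le KP_0(t)$ for $t\ge1$. For every $\delta>0$ there is $\tau>0$ such that the solution of (\ref{RIDE}) satisfies
\begin{equation}\label{H}
P_0(T)\le P(T)\le(1+\delta)P_0(T+\tau),\quad T\ge\tau.
\end{equation}
\end{mypro}

{\it Proof.} Since $P_0(1)>0$, there is $K$ with $P_0(1+h)\le e^{Kh}P_0(1)$ for $h\in[0,1]$. As $e^{Kh}P_0$ is a supersolution, $P_0(t+h)\le e^{Kh}P_0(t)$ for all $t\ge1$. This gives the first assertion.

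Choose $\kappa>0$ with $H[x]\le\kappa\ell(x,u)$ for all $(x,u)$, and let $\tau=n\kappa/\delta$. Let $\Phi(\cdot)x$ be the optimal state for the horizon $\tau$ and terminal weight zero, and put $U(s)=\mathbb{E}[\Phi(s)^\top H\Phi(s)]$. Then $\int_0^\tau U(s)ds\le\kappa P_0(\tau)$. Hence $\mathrm{tr}\big(P_0(\tau)^{-1}U(s_1)\big)\le\delta$ for some $s_1\in[0,\tau]$, and so $U(s_1)\le\delta P_0(\tau)$. Using the same control on $[0,s_1]$ gives $P(s_1)\le(1+\delta)P_0(\tau)$. Now compare $P$ with the supersolution $(1+\delta)P_0(\cdot+\tau-s_1)$ and use the monotonicity of $P_0$. The lower bound in (\ref{H}) follows from $H\ge0$. $\qquad\Box$

\vspace{2mm}

We next recall some facts of real geometry. A set or map is {\it semialgebraic} if it can be described by a first-order formula involving real constants, $+$, $\times$ and $<$. It is {\it definable} if the formula may also involve finitely many power functions $t\mapsto t^a$, $t>0$, with fixed $a\in\mathbb{R}$. Both classes are thus closed under suprema, limits and derivatives, where these exist. The next statement is taken from Bochnak et al. \cite[Chapter 2]{BCR1998} for the semialgebraic class, and from Miller \cite{Miller1994} and van den Dries and Miller \cite{DriesMiller1996} for the definable class.

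\begin{mypro}\label{tame}
(i) A definable family of nonempty sets has a definable selection.\\
(ii) A definable function $f:(t_0,\infty)\to\mathbb{R}$ is $C^1$ for large $t$. Either it vanishes for large $t$, or there are $c\ne0$ and $r\in\mathbb{R}$ such that $f(t)\sim ct^r$ and $tf'(t)/f(t)\to r$ as $t\to\infty$. If $f$ is semialgebraic, then $r$ is rational.
\end{mypro}

In particular, a definable function is eventually bounded by a power of $t$. If it is bounded, it has a limit $f(\infty)$, and $|f(t)-f(\infty)|+|tf'(t)|\le t^{-\alpha}$ for some $\alpha>0$ and all large $t$. The solution of (\ref{RIDE}) need not be definable. We apply Proposition \ref{tame} only to objects given by algebraic equations and inequalities, such as the following one.

\begin{mypro}\label{disc}
For $\eps\ge0$ and $1\le\nu<\infty$, the equation $\G_\nu(Z)=\eps Z$ has a unique solution $Z(\eps,\nu)\in\mathbb{S}^n_+$. This solution is semialgebraic in $(\eps,\nu)$, nonincreasing in $\eps$ and nondecreasing in $\nu$. It satisfies $0<Z(\eps,\nu)\le K\nu I$, and
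\begin{equation}\label{Veps}
V_\eps(x)=\sup_{\nu}Z(\eps,\nu)[x]=\sup_{T}P_{\eps,\infty}(T)[x].
\end{equation}
Here, for $1\le\nu\le\infty$, $P_{\eps,\nu}$ denotes the solution of $\dot P=\G_\nu(P)-\eps P$, $P(0)=0$.
\end{mypro}

{\it Proof.} Taking $u=0$ in (\ref{min}) gives $\G(\mu I)\le K(1+\mu)I$ for $\mu\ge0$. Hence $\G_\nu(K'\nu I)\le0$ for a suitable constant $K'$. Existence, uniqueness, the bounds and the monotonicity follow from Proposition \ref{basic}(iv)--(v). The graph of $Z$ is described by a rational equation and the condition $Z\ge0$, so it is semialgebraic.

The matrix $P_{\eps,\nu}(T)$ increases to $Z(\eps,\nu)$ as $T\to\infty$. By comparison and continuous dependence, it increases to $P_{\eps,\infty}(T)$ as $\nu\to\infty$. Thus the two suprema in (\ref{Veps}) agree.

The substitution $(X,u)\mapsto e^{-\eps s/2}(X,u)$ shows that $P_{\eps,\infty}(T)[x]$ is the minimal discounted cost on $[0,T]$. So the suprema are at most $V_\eps(x)$. If they are finite, the minimizers on $[0,T]$, extended by zero, are bounded in $L^2(e^{-\eps s}ds\,d\mathbb{P})$. Take a weak limit along a sequence $T\to\infty$. The discounted cost on each fixed bounded interval is convex and continuous in the control, hence weakly lower semicontinuous. The total cost of the limit is therefore at most the supremum. $\qquad\Box$

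\vspace{2mm}

By (\ref{Veps}), the set $\{x:V_\eps(x)<\infty\}$ is a subspace, and $V_\eps$ is a positive definite quadratic form on it. These subspaces decrease as $\eps\downarrow0$. Hence there are $\eps_0>0$ and a subspace $\W$ such that
\[
\W=\{x:V_\eps(x)<\infty\},\quad 0<\eps\le\eps_0.
\]
Let $\Pi$ be the orthogonal projection onto $\W$. For $x\in\W\setminus\{0\}$, the function $\eps\mapsto V_\eps(x)$ is positive, nonincreasing and semialgebraic. Thus
\begin{equation}\label{abel}
V_\eps(x)\sim a(x)\eps^{-r(x)}\quad\mbox{as }\eps\downarrow0,
\end{equation}
with $a(x)>0$ and a rational number $r(x)\ge0$. Directly from the definitions,
\begin{equation}\label{easy}
P_0(T)[x]\le e^{\eps T}V_\eps(x).
\end{equation}

\section{Main results}

We first treat the initial states in $\W$, and then the exponential rates. The first step is a converse of (\ref{easy}).

\begin{mypro}\label{lower}
Let (H1)-(H2) hold.\\
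(i) There is $\alpha>0$ such that $P_0(t)\ge e^{\alpha t}(I-\Pi)$ for large $t$.\\
(ii) For each $\eta\in(0,1)$ there is $K_\eta$ such that, for large $T$,
\[
V_{1/T}(\Pi x)\le K_\eta P_0(\eta T)[x],\quad\forall x\in\mathbb{R}^n.
\]
(iii) For each $\eta\in(0,1)$ and each integer $M\ge1$, there is $T_0(\eta,M)$ such that
\[
Z(1/T,T^M)\le(2K_\eta+1)P_0(\eta T),\quad T\ge T_0(\eta,M).
\]
\end{mypro}

It will be essential that the constant in (iii) does not depend on $M$.

\vspace{2mm}

{\it Proof.} Let $Y(t)>0$ be any nondecreasing semialgebraic matrix function. Since $\dot Y\ge0$, we have
\[
\dot Y\le\mathrm{tr}(Y^{-1}\dot Y)\,Y=(\log\det Y)'\,Y.
\]
Proposition \ref{tame}, applied to $\det Y$, gives $\kappa\ge1$ such that
\begin{equation}\label{double}
t\dot Y(t)\le\kappa Y(t)\quad\mbox{for large }t.
\end{equation}

(i) We may assume $\W\ne\mathbb{R}^n$. Let $Y(\nu)=Z(\eps_0,\nu)$, and let $\mu(\nu)$ be the largest number with $Y(\nu)\ge\mu(\nu)(I-\Pi)$. For fixed $\mu>0$, the sets
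\[
\big\{x:|x|=1,\ Y(\nu)[x]>\mu|x-\Pi x|^2\big\}
\]
are open in the unit sphere and increase with $\nu$. By (\ref{Veps}) they cover the sphere, so one of them equals it. Thus $\mu(\nu)\to\infty$. As $\mu(\cdot)$ is semialgebraic, it eventually exceeds a positive power of $\nu$. By (\ref{double}), with $\nu=e^{\eps_0t/\kappa}$,
\[
\frac{d}{dt}Y(\nu)\le\eps_0Y(\nu)=\G_\nu(Y(\nu))\le\G(Y(\nu))
\]
for large $t$. Now (i) follows from (\ref{sub}).

(ii) Fix $\eps\in(0,\eps_0]$. The same covering argument shows that, for large $\nu$,
\[
Z(\eps,\nu)[x]\ge\tfrac12V_\eps(\Pi x),\quad\forall x\in\mathbb{R}^n.
\]
The infimum of such $\nu$ is semialgebraic in $\eps$. Hence there is an integer $M_0\ge1$ such that $Y(t)=Z(1/t,t^{M_0})$ satisfies $Y(t)[x]\ge\frac12V_{1/t}(\Pi x)$ for all $x$ and large $t$. This function $Y$ is nondecreasing and semialgebraic, and $\G(Y(t))\ge Y(t)/t$. With its constant $\kappa$ from (\ref{double}),
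\[
\frac{d}{dt}Y(t/\kappa)\le\frac{\kappa}{t}Y(t/\kappa)\le\G(Y(t/\kappa))
\]
for large $t$. By (\ref{sub}), $P_0(t)\ge\theta Y(t/\kappa)$ for large $t$. Integrating (\ref{double}), we obtain
\[
Y(T)\le(\kappa/\eta)^\kappa Y(\eta T/\kappa)\le\theta^{-1}(\kappa/\eta)^\kappa P_0(\eta T)
\]
for large $T$, which proves (ii).

(iii) By Proposition \ref{disc},
\[
Z(1/T,T^M)[x]\le2V_{1/T}(\Pi x)+2KT^M|x-\Pi x|^2 .
\]
Apply (ii) to the first term. By (i), the second term is at most $P_0(\eta T)[x]$ for large $T$. $\qquad\Box$

\begin{mythm}\label{power}
Let (H1)-(H2) hold, let $x\in\W\setminus\{0\}$, and let $r=r(x)$ be the rational number in (\ref{abel}). Then the limit
\[
c(x)=\lim_{T\to\infty}T^{-r}V(T,x)
\]
exists, is finite and positive, and does not depend on $H$.
\end{mythm}

{\it Proof.} By (\ref{H}) we may take $H=0$. Let $\underline c$ and $\overline c$ be the lower and upper limits of $T^{-r}P_0(T)[x]$. Proposition \ref{lower}(ii), and (\ref{easy}) with $\eps=1/T$, give $0<\underline c\le\overline c<\infty$. To prove equality, we approximate $P_0(T)[x]$ by semialgebraic functions of $T$, with a relative error that stays small as $T\to\infty$.

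Fix an integer $k\ge2$. For $T>0$ and $1\le\nu<\infty$, put $\lambda=k/T$ and $Z_0=0$. For $j=1,\dots,k$, let $Z_j=Z_j(T,\nu)\in\mathbb{S}^n_+$ be the zero of the Riccati operator
\[
\mathcal{H}_j(Y)=\G_\nu(Y)+\lambda(Z_{j-1}-Y).
\]
It exists and is unique, because $\mathcal{H}_j(\mu I)\le0$ for large $\mu$. By induction, $Z_j$ is semialgebraic in $(T,\nu)$ and nondecreasing in $\nu$.

Let $\tau_j$ be a sum of $j$ independent exponential variables with rate $\lambda$, and put $b_j(t)=\mathbb{P}(\tau_j>t)$. Then $b_0=0$, and for $j\ge1$ we have $b_j(0)=1$ and $\dot b_j=\lambda(b_{j-1}-b_j)$. We prove three estimates, each by induction on $j$.

First, let $Z=Z(1/T,\nu)$ and $\mu=(1-1/k)^{-1}$. Then
\[
\G_\nu(\mu^jZ)\le\mu^jZ/T=\lambda(\mu^j-\mu^{j-1})Z.
\]
So $Z_{j-1}\le\mu^{j-1}Z$ implies $\mathcal{H}_j(\mu^jZ)\le0$, and hence $Z_j\le\mu^jZ$. Since $\mu^k\le4$,
\begin{equation}\label{E1}
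Z_j\le4Z(1/T,\nu),\quad j\le k.
\end{equation}

Second,
\begin{equation}\label{E2}
b_j(t)P_{0,\nu}(t)\le Z_j,\quad t\ge0.
\end{equation}
Indeed, $Y=b_jP_{0,\nu}$ satisfies $Y(0)=0$ and, by the induction hypothesis,
\[
\dot Y=b_j\G_\nu(P_{0,\nu})+\lambda(b_{j-1}P_{0,\nu}-Y)\le\mathcal{H}_j(Y).
\]
Compare $Y$ with the constant solution $Z_j$.

Third, suppose that $Z_j\le\Lambda P_0(t_0)$ for all $j\le k$. Then
\begin{equation}\label{E3}
Z_j\le\big(1+\Lambda b_j(t)\big)P_0(t_0+t),\quad t\ge0.
\end{equation}
Indeed, the right-hand side $Y$ satisfies $Y(0)\ge Z_j$ and, by the induction hypothesis,
\[
\dot Y=(1+\Lambda b_j)\G(P_0)+\lambda\big((1+\Lambda b_{j-1})P_0-Y\big)\ge\mathcal{H}_j(Y).
\]

Now put $U_k(T)=\sup_\nu Z_k(T,\nu)[x]$. This function is positive and semialgebraic, and $U_k(T)\le4V_{1/T}(x)$ by (\ref{E1}). Hence the finite limit $u_k=\lim_{T\to\infty}T^{-r}U_k(T)$ exists.

Fix $\eta\in(0,1)$ and take $k>\eta^{-2}$. Chebyshev's inequality gives $\mathbb{P}(|\tau_k-T|\ge\eta T)\le1/(\eta^2k)$. Taking $j=k$ and $t=(1-\eta)T$ in (\ref{E2}), and letting first $\nu\to\infty$ and then $T\to\infty$, we get
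\begin{equation}\label{uk1}
u_k\ge\Big(1-\frac1{\eta^2k}\Big)(1-\eta)^r\,\overline c.
\end{equation}

The infimum of those $\nu$ for which $Z_k(T,\nu)[x]\ge(1-1/k)U_k(T)$ is finite and semialgebraic in $T$. So this inequality holds with $\nu=T^M$ for large $T$, where the integer $M$ may depend on $k$. For this $\nu$ and large $T$, (\ref{E1}) and Proposition \ref{lower}(iii) allow us to use (\ref{E3}) with $t_0=\eta T$ and $\Lambda=4(2K_\eta+1)$. Taking $j=k$ and $t=(1+\eta)T$, we get
\begin{equation}\label{uk2}
\Big(1-\frac1k\Big)u_k\le\Big(1+\frac{\Lambda}{\eta^2k}\Big)(1+2\eta)^r\,\underline c.
\end{equation}
Since $\Lambda$ does not depend on $k$, we may combine (\ref{uk1}) and (\ref{uk2}) and let $k\to\infty$. This gives $(1-\eta)^r\,\overline c\le(1+2\eta)^r\,\underline c$. Letting $\eta\downarrow0$ finishes the proof. $\qquad\Box$

\vspace{2mm}

We turn to exponential growth. For $x\ne0$, put
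\[
\gamma(x)=\limsup_{t\to\infty}\frac1t\log P_0(t)[x].
\]
By Proposition \ref{terminal}, $0\le\gamma(x)<\infty$. The sets $\{x\ne0:\gamma(x)\le g\}\cup\{0\}$ form an increasing family of subspaces. Let $\Gamma\in\mathbb{S}^n_+$ be the matrix whose spectral subspace for $[0,g]$ is this set, for every $g\ge0$. Then $\gamma(x)$ is the largest eigenvalue of $\Gamma$ whose eigenspace is not orthogonal to $x$.

Set $\Psi(t)=e^{t\Gamma/2}$ and
\[
\hat P(t)=\Psi(t)^{-1}P_0(t)\Psi(t)^{-1},\qquad
\hat\G_t(Z)=\Psi(t)^{-1}\G\big(\Psi(t)Z\Psi(t)\big)\Psi(t)^{-1}-\tfrac12(\Gamma Z+Z\Gamma).
\]
By (\ref{ops}), each $\hat\G_t$ is a Riccati operator. A function $Z$ satisfies $\dot Z\le\hat\G_t(Z)$ exactly when $\Psi Z\Psi$ is a subsolution for $\G$, and likewise for supersolutions. So comparison and (\ref{sub}) apply to the equation $\hat P'=\hat\G_t(\hat P)$.

Computing the trace of $\hat P$ in an eigenbasis of $\Gamma$ gives $|\hat P(t)|\le e^{o(t)}$. Proposition \ref{terminal} gives $|\hat P'|\le K|\hat P|$ for $t\ge1$. Hence
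\begin{equation}\label{subexp}
|\hat P(t)|+|\hat P'(t)|\le e^{o(t)}.
\end{equation}

The coefficients of $\hat\G_t$ may diverge as $t\to\infty$. We therefore pass to the limit in the sets
\[
\K_t=\big\{(Z,Y)\in\mathbb{S}^n_+\times\mathbb{S}^n:\ |Z|\le1,\ |Y|\le1,\ Y\le\hat\G_t(Z)\big\}.
\]
They are compact and convex, and they contain $(0,0)$. Since $\Psi(t)=(e^t)^{\Gamma/2}$, they form a definable family in the variable $e^t$. By Proposition \ref{tame}, the distance from any fixed point to $\K_t$ has a limit. The nonempty compact convex subsets of a ball form a compact space for the Hausdorff distance $d_H$, and each is determined by its distance function. Thus $\K_t$ converges to a compact convex set $\K$, which is definable. Applying Proposition \ref{tame} again, we find $\alpha>0$ with
\begin{equation}\label{haus}
d_H(\K_t,\K)\le e^{-\alpha t}\quad\mbox{for large }t.
\end{equation}

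\begin{mypro}\label{nondeg}
Let (H1)-(H2) hold. For every $\delta\in(0,1]$ there is $(Z,Y)\in\K$ with $Z>0$ and $Y\ge-\delta Z$.
\end{mypro}

{\it Proof.} Suppose not. The matrices $Z$ that occur in the convex set $\{(Z,Y)\in\K:Y\ge-\delta Z\}$ are then all singular. By convexity, one of maximal rank has its kernel contained in all the other kernels. So they have a common null vector $\xi\ne0$. Define
\[
\omega(\eps)=\max\big\{Z[\xi]:\ \mathrm{dist}((Z,Y),\K)\le\eps,\ Y+\delta Z\ge-\eps I\big\}.
\]
By compactness, $\omega(\eps)\to0$ as $\eps\downarrow0$. Since $\omega$ is definable, $\omega(\eps)\le\eps^\beta$ for some $\beta>0$ and all small $\eps$.

For large $t$, let $w$ be the probability density on $[t,3t]$ proportional to $e^{-\delta|s-2t|}$. Then $w(t)\le e^{-\delta t}$, $w'\le\delta w$ a.e., and $w\ge\delta/(2e)$ on $[2t,2t+1]$. Put
\[
m_t=1+\max_{[t,3t]}\big(|\hat P|+|\hat P'|\big),\qquad
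(\bar Z,\bar Y)=\frac1{m_t}\int_t^{3t}w(s)\big(\hat P(s),\hat P'(s)\big)ds .
\]
By Proposition \ref{basic}(i), $m_t^{-1}(\hat P(s),\hat P'(s))\in\K_s$ for $s\in[t,3t]$. Since $\K$ is convex, (\ref{haus}) gives $\mathrm{dist}((\bar Z,\bar Y),\K)\le e^{-\alpha t}$. Integration by parts gives
\[
\bar Y=\frac1{m_t}\bigg(w(3t)\hat P(3t)-w(t)\hat P(t)-\int_t^{3t}w'\hat P\,ds\bigg)\ge-e^{-\delta t}I-\delta\bar Z.
\]
Therefore $\bar Z[\xi]\le e^{-\beta\min\{\alpha,\delta\}t}$. As $m_t=e^{o(t)}$ by (\ref{subexp}), the integral $\int_{2t}^{2t+1}\hat P(s)[\xi]ds$ decays exponentially. Hence $\xi$ belongs to the subspace
\[
\Xi=\Big\{\zeta\in\mathbb{R}^n:\ \int_0^\infty e^{\kappa s}\hat P(s)[\zeta]ds<\infty\ \mbox{ for some }\kappa>0\Big\}.
\]

For $0\le h\le s$, the monotonicity of $P_0$ gives
\[
\hat P(s-h)[e^{-h\Gamma/2}\zeta]=P_0(s-h)[e^{-s\Gamma/2}\zeta]\le\hat P(s)[\zeta].
\]
So $\Xi$ is invariant under $e^{-h\Gamma/2}$ for all $h\ge0$, and hence under $\Gamma$. Being nonzero, it contains an eigenvector $\zeta$ of $\Gamma$, whose eigenvalue is $\gamma(\zeta)$. Thus
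\[
\int_0^\infty e^{(\kappa-\gamma(\zeta))s}P_0(s)[\zeta]ds<\infty
\]
for some $\kappa>0$. By monotonicity, $P_0(s)[\zeta]\le Ke^{(\gamma(\zeta)-\kappa)s}$. This contradicts the definition of $\gamma(\zeta)$. $\qquad\Box$

\vspace{2mm}

We can now prove the principal theorem.

\begin{mythm}\label{main}
Let (H1)-(H2) hold, and let $P$ solve the RIDE (\ref{RIDE}). There are $\Gamma\in\mathbb{S}^n_+$ and $K>0$ such that
\begin{equation}\label{growth}
T^{-K}e^{T\Gamma}\le P(T)\le T^Ke^{T\Gamma},\quad T\ge2.
\end{equation}
In particular, $\log P(T)=T\Gamma+O(\log T)$. For each $x\ne0$, exactly one of the following holds.\\
(i) $\Gamma x\ne0$. Then $V_\eps(x)=\infty$ for small $\eps$, and
\[
\log V(T,x)=\gamma(x)T+O(\log T),
\]
where $\gamma(x)>0$ is the largest eigenvalue of $\Gamma$ whose eigenspace is not orthogonal to $x$.\\
(ii) $\Gamma x=0$. Then there are a rational number $r(x)\ge0$ and constants $c(x),a(x)>0$ such that
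\[
V(T,x)\sim c(x)T^{r(x)}\quad\mbox{as }T\to\infty,\qquad V_\eps(x)\sim a(x)\eps^{-r(x)}\quad\mbox{as }\eps\downarrow0.
\]
Moreover, $r(x)=0$ if and only if $V_0(x)<\infty$.\\
The matrix $\Gamma$ and the exponents $r(x)$ depend only on the state equation, and $c(x)$ does not depend on $H$.
\end{mythm}

{\it Proof.} By Proposition \ref{terminal}, $P(T)\asymp P_0(T)$. For (\ref{growth}) it therefore suffices to prove $T^{-K}I\le\hat P(T)\le T^KI$ for large $T$.

{\it Step 1. The lower bound.} Choose a pair as in Proposition \ref{nondeg}, definably in $\delta\in(0,1]$. Let $(Z_\delta(t),Y_\delta(t))$ be the point of $\K_t$ nearest to it. This point is definable in $(\delta,e^t)$. For fixed $\delta$ it converges to the chosen pair, and $\dot Z_\delta(t)\to0$ by Proposition \ref{tame}. Also $\hat\G_t(Z_\delta)+2\delta Z_\delta\ge Y_\delta+2\delta Z_\delta$, and the right-hand side has a positive definite limit. Thus, for every sufficiently large number $\Lambda$, the function $Z_\delta$ is $C^1$ for $e^t\ge\Lambda$ and satisfies there
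\begin{equation}\label{Zd}
\Lambda^{-1}I\le Z_\delta(t)\le I,\qquad \dot Z_\delta(t)\le\hat\G_t(Z_\delta(t))+2\delta Z_\delta(t).
\end{equation}
The infimum of such $\Lambda$ is definable in $\delta$. So we may take $\Lambda=\delta^{-M}$ for some $M\ge1$ and all small $\delta$.

Let $\delta=1/T$ and $t_0=M\log T$, with $T$ large. Since $P_0(t_0)\ge P_0(1)>0$, there is $M_1>0$ such that $\hat P(t_0)\ge T^{-M_1}I$ for all large $T$. By (\ref{Zd}) and Proposition \ref{basic}(i), the function $T^{-M_1}e^{-2\delta t}Z_\delta(t)$ is a subsolution on $[t_0,\infty)$. It lies below $\hat P$ at $t_0$. Hence $\hat P(T)\ge e^{-2}T^{-M_1-M}I$.

{\it Step 2. A boundedness property.} Fix $\delta\in(0,1]$. We claim that the convex sets
\[
\mathcal{B}_{\delta,t}=\big\{Z\in\mathbb{S}^n_+:\ \hat\G_t(Z)+I\ge\delta Z\big\}
\]
are bounded, uniformly for large $t$. They contain $0$ and are definable in $e^t$. If the claim fails, Proposition \ref{tame} gives $\alpha_1>0$ and a function $U(t)$, definable in $e^t$, such that $|U(t)|=1$ and $e^{\alpha_1t}U(t)\in\mathcal{B}_{\delta,t}$ for large $t$. It also gives $\alpha_2>0$ with $|\dot U(t)|\le e^{-\alpha_2t}$ for large $t$.

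Put $\eta=\min\{\delta,\alpha_1/2,\alpha_2/2\}$ and $U_1(t)=e^{\eta t}U(t)$. Then
\[
\hat\G_t(U_1)\ge\delta U_1-e^{(\eta-\alpha_1)t}I,\qquad \dot U_1\le\eta U_1+e^{(\eta-\alpha_2)t}I,
\]
and so $\dot U_1\le\hat\G_t(U_1)+2e^{-\eta t}I$. Next put $U_2(t)=e^{-3\eta t/4}Z_{\eta/4}(t)$. By (\ref{Zd}), for large $t$,
\[
\dot U_2\le\hat\G_t(U_2)-\tfrac{\eta}{4}U_2\le\hat\G_t(U_2)-2e^{-\eta t}I .
\]
By concavity, $(U_1+U_2)/2$ is a subsolution for large $t$. Then (\ref{sub}) gives $|\hat P(t)|\ge\theta e^{\eta t}$ for some $\theta>0$, contrary to (\ref{subexp}). The claim is proved.

{\it Step 3. The upper bound.} By Step 2 and Proposition \ref{basic}(v), for large $t$ there is a unique $Z^\delta(t)\in\mathbb{S}^n_+$ with
\[
\hat\G_t(Z^\delta(t))+I=\delta Z^\delta(t).
\]
It is definable in $(\delta,e^t)$, and it is bounded as $t\to\infty$ for fixed $\delta$. Since $Z_\delta\le I$ and $\hat\G_t(Z_\delta)\ge Y_\delta\ge-I$, we have $\frac12Z_\delta(t)\in\mathcal{B}_{\delta,t}$. Proposition \ref{basic}(iv) gives $Z^\delta(t)\ge\frac12Z_\delta(t)$. Thus $Z^\delta(t)$ has a positive definite limit, and $\dot Z^\delta(t)\to0$. As in Step 1, there is $M\ge1$ such that, for small $\delta$ and $e^t\ge\delta^{-M}$, the function $Z^\delta$ is defined and $C^1$, with
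\[
\delta^MI\le Z^\delta(t)\le\delta^{-M}I,\qquad\dot Z^\delta(t)\ge-\delta Z^\delta(t).
\]
On this range, $Y(t)=\Lambda e^{2\delta t}Z^\delta(t)$ is a supersolution for every $\Lambda\ge1$, because
\[
\dot Y\ge\delta Y\ge\Lambda e^{2\delta t}\hat\G_t(Z^\delta)\ge\hat\G_t(Y).
\]
Take $\delta=1/T$, $t_0=M\log T$ and $\Lambda=T^{2M}$. For large $T$, (\ref{subexp}) gives $\hat P(t_0)\le T^MI\le Y(t_0)$. Hence $\hat P(T)\le e^2T^{3M}I$. This proves (\ref{growth}).

{\it Step 4. The remaining assertions.} The estimate for $\log P(T)$ follows from (\ref{growth}), since the logarithm is operator monotone. By (\ref{easy}), $\gamma=0$ on $\W\setminus\{0\}$. By Proposition \ref{lower}(i), $\gamma>0$ outside $\W$. So $\ker\Gamma=\W$. Now (i) follows from (\ref{growth}), and (ii) follows from (\ref{abel}), Theorem \ref{power} and (\ref{Veps}) with $\eps=0$. Finally, any two positive definite running costs are bounded by constant multiples of each other. The same is then true of the corresponding functions $P_0$, so $\Gamma$ and $r$ do not depend on the cost. $\qquad\Box$

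\vspace{2mm}

The problem in \cite{LiShi2022} also has nonhomogeneous terms and indefinite weights. We can include them under a strict form of the compensator condition of Li et al. \cite{LiWuYu2018}.

\begin{mycor}\label{indef}
Let (H1) hold. Add deterministic time-independent terms $b$, $\sigma$ and $f(e)$, with $f\in L^2(\pi)$, to the drift, diffusion and jump coefficients in (\ref{state}). Add constant-coefficient linear terms to the running and terminal costs. In place of (H2), let $Q,S,R,H$ be constant, and suppose that for some symmetric $P_*\le H$ the form $\ell+\M(P_*;\cdot,\cdot)$ is positive definite. Then, for each $x$, exactly one of the following holds:\\
(i) $V(T,x)/T$ has a finite limit;\\
(ii) $V(T,x)\sim cT^r$ with $c>0$ and a rational $r>1$;\\
(iii) $V(T,x)$ is eventually positive, and $\log V(T,x)=\gamma T+O(\log T)$ with $\gamma>0$.
\end{mycor}

{\it Proof.} After decreasing $P_*$ slightly, we may assume $P_*<H$. By It\^o's formula for $P_*[X]$, the difference $J-P_*[x]$ is the cost with quadratic parts $\ell+\M(P_*;\cdot,\cdot)$ and $H-P_*$, plus affine terms. Add a large constant $\kappa$ to both its running and its terminal cost. They become positive definite quadratic forms in $(X,1,u)$ and $(X,1)$. The process $(X,1)$ solves an equation of the form (\ref{state}) in $\mathbb{R}^{n+1}$. Hence Theorem \ref{main} applies to $V(T,x)-P_*[x]+\kappa(T+1)$. The exponents $r\le1$ give case (i), and the other possibilities give (ii) and (iii). $\qquad\Box$

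\vspace{2mm}

When $\Gamma=0$, the exponents can be bounded in terms of the state dimension alone.

\begin{mypro}\label{bound}
Let (H1)-(H2) hold and $\Gamma=0$. Then $r(x)\le\frac23(4^n-1)$ for all $x\ne0$.
\end{mypro}

{\it Proof.} Now $V_{1/t}(x)=Y(t)[x]$, where $Y(t)=\lim_{\nu\to\infty}Z(1/t,\nu)$ is nondecreasing and semialgebraic, and $\G(Y(t))=Y(t)/t$. Construct $\Sigma\in\mathbb{S}^n_+$ from $r(\cdot)$ as $\Gamma$ was constructed from $\gamma(\cdot)$. The function $t^{-\Sigma/2}Y(t)t^{-\Sigma/2}$ is bounded and semialgebraic, so it has a limit $Y_\infty\ge0$. For $\mu\ge1$, the inequality $Y(t/\mu)\le Y(t)$ gives $\mu^{-\Sigma/2}Y_\infty\mu^{-\Sigma/2}\le Y_\infty$. So $\ker Y_\infty$ is invariant under $\Sigma$. But $Y_\infty[\zeta]=a(\zeta)>0$ for each eigenvector $\zeta$ of $\Sigma$. Hence $Y_\infty>0$, and $Y(t)\asymp t^\Sigma$.

Let $r_1\le\dots\le r_n$ be the eigenvalues of $\Sigma$, and put $r_0=0$. It suffices to prove
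\begin{equation}\label{gap}
r_n-r_j\le4(r_n-r_{j+1})+2,\quad0\le j<n.
\end{equation}
Suppose that (\ref{gap}) fails for some $j$. With $p=(r_j+r_n)/2$ and $q=2r_{j+1}-r_n$, this means $q>p+1$.

Let $\Pi'$ be the orthogonal projection whose kernel is spanned by the first $j$ vectors of an ordered orthonormal eigenbasis of $\Sigma$. Put $U=\Pi'Y(t)\Pi'$. For large $t$,
\[
|Y(t)-U|\le Kt^p,\qquad K^{-1}t^{r_{j+1}}\Pi'\le U\le Kt^{r_n}\Pi'.
\]
From $\G(Y)=Y/t$ and (\ref{min}) we obtain, for all $z=(x,u)$,
\begin{equation}\label{LMI}
\M(U;z)-t^{-1}U[x]\ge-Kt^p|z|^2 .
\end{equation}
Write $\M(U;z)=2\langle Ux,Ax+Bu\rangle+\mathcal{N}(z)$, so that $\mathcal{N}\ge0$. Let $\mathcal{V}$ be the subspace of those $z$ for which $\Pi'$ annihilates $x$, $Cx+Du$, and $F(e)x+G(e)u$ for $\pi$-a.e. $e$.

We claim that $y:=\Pi'(Ax+Bu)$ vanishes for $z\in\mathcal{V}$. If not, fix such a $z$. Then
\[
\M\big(U;z-\mu(y,0)\big)=-2\mu U[y]+\mu^2\M(U;y,0).
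\]
With $\mu=\mu_0t^{r_{j+1}-r_n}$ and a small constant $\mu_0>0$, this is at most $-K^{-1}t^q$. That contradicts (\ref{LMI}) for large $t$.

It follows that the left-hand side of (\ref{LMI}) does not change when an element of $\mathcal{V}$ is added to $z$. We may therefore replace $|z|$ by $d=\mathrm{dist}(z,\mathcal{V})$ in (\ref{LMI}). Moreover,
\[
|\Pi'(Ax+Bu)|\le Kd,\qquad d^2\le Kt^{-r_{j+1}}\big(U[x]+\mathcal{N}(z)\big).
\]
Suppose $\M(U;z)\le U[x]$. By the Cauchy--Schwarz inequality,
\[
U[x]+\mathcal{N}(z)\le2U[x]+Kt^{(r_n-r_{j+1})/2}\,U[x]^{1/2}\big(U[x]+\mathcal{N}(z)\big)^{1/2}.
\]
Hence $U[x]+\mathcal{N}(z)\le Kt^{r_n-r_{j+1}}U[x]$, and $d^2\le Kt^{-q}U[x]$. Then (\ref{LMI}) gives $\M(U;z)\ge(t^{-1}-Kt^{p-q})U[x]$.

Since $q>p+1$, we can fix a large $t$ such that $\M(U;z)\ge U[x]/(2t)$ for all $z$. Then $s\mapsto e^{s/(2t)}U$ is a nonzero subsolution. By (\ref{sub}), this contradicts $\Gamma=0$. $\qquad\Box$

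\vspace{2mm}

We finish with examples. Let $N_{ij},N'_{ij}$ be independent Poisson processes of rate one, and consider
\[
dX_i=\Big(\frac{\alpha_i}2X_i+\beta_iu_i\Big)ds+\sum_j\sqrt{\phi_{ji}}\,X_j(s-)d\tilde N_{ij}+\sum_j\sqrt{\psi_{ji}}\,u_j\,d\tilde N'_{ij},\quad1\le i\le n,
\]
where $\beta_i\in\{0,1\}$ and $\phi_{ji},\psi_{ji}\ge0$. Take $\ell=|x|^2+|u|^2$ and $H=0$. Then $\G(\mathrm{diag}\,p)=\mathrm{diag}\,g(p)$, with
\[
g_j(p)=1+\alpha_jp_j+\sum_i\phi_{ji}p_i-\frac{\beta_jp_j^2}{1+\sum_i\psi_{ji}p_i}.
\]
We specify each example by $g$. Let $v_j$ be the $j$th unit vector. Suppose that for each $\eps>0$ some $p\ge0$ satisfies $g(p)\le\eps p$. Then Propositions \ref{basic}(v) and \ref{disc} show that $\W=\mathbb{R}^n$, so $\Gamma=0$, and that $p_j=V_\eps(v_j)$ solves $g(p)=\eps p$. By Theorem \ref{main}, the exponents $r_j=r(v_j)$ can be read from these algebraic equations. We use the conventions $p_0=0$ and $r_0=0$.

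\begin{myex}\label{ex1}
{\it Every nonnegative rational exponent occurs.} Let
\[
g_j=1+p_{j+1}-\frac{p_j^2}{1+p_{j-1}}\quad(1\le j<n),\qquad g_n=1.
\]
For large $\mu$, the vector $p_j=\mu^{\sqrt j}$ satisfies $g(p)\le\eps p$, so $\Gamma=0$. Comparing orders in $g(p)=\eps p$ gives $r_n=1$ and $\max\{r_j-1,2r_j-r_{j-1}\}=r_{j+1}$ for $j<n$. The sequence $(r_j)$ is therefore convex, and $r_j\le j/n<1$ for $j<n$. So the maximum is attained by its second entry, and
\[
V(T,v_j)\sim c_jT^{j/n}.
\]
Appending a coordinate with $g_{n+1}=1+p_j$ gives the exponent $r_j+1$. Repeating this, we obtain every positive rational number. The exponent $0$ occurs for any stabilizable system.
\end{myex}

\begin{myex}\label{ex2}
{\it The exponent $2^{n-1}$ occurs in dimension $n$.} Let
\[
g_j=1+p_n-\frac{p_j^2}{1+p_{j-1}}\quad(1\le j<n),\qquad g_n=1+p_{n-1}.
\]
For large $\mu$, the choice $p_n=\mu$ and $p_j=\mu^{1-3^{-j}}$, $j<n$, satisfies $g(p)\le\eps p$, so $\Gamma=0$. Now $r_n=r_{n-1}+1$ and $\max\{r_j-1,2r_j-r_{j-1}\}=r_n$ for $j<n$. By induction, $r_j\le r_n$ and $r_n-r_j=2^{-j}r_n$ for $j<n$. Hence
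\[
V(T,v_n)\sim cT^{2^{n-1}}.
\]
The mechanism is the repeated squaring known from error bounds for linear matrix inequalities; see Sturm \cite{Sturm2000}.
\end{myex}

\begin{myex}\label{ex3}
{\it The vanishing-discount method can give the wrong average cost.} Let
\[
g=\Big(1,\ 1+p_1,\ 1-\frac{p_3^2}{1+p_2}\Big).
\]
In the discounted problem $p_2\sim\eps^{-2}$, so $a=\lim\eps p_3$ solves $a=1-a^2$, and $r_3=1$. On a finite horizon $p_2(T)=T+T^2/2$ and $p_3(T)\sim cT$. Thus $\dot p_3\to1-2c^2$, which forces $c=1-2c^2$. Therefore
\[
\lim_{T\to\infty}\frac{V(T,v_3)}T=\frac12,\qquad\lim_{\eps\downarrow0}\eps V_\eps(v_3)=\frac{\sqrt5-1}2 .
\]
For such a discrepancy in nonlinear deterministic control, see Oliu-Barton and Vigeral \cite{OliuVigeral2013}.
\end{myex}

\begin{myex}\label{ex4}
{\it A positive rate can carry irrational and logarithmic corrections.} Let $\kappa>0$ and $\varrho=\kappa/(1+\kappa)$. Consider the two cases
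\begin{align*}
g&=\Big(1+p_1+p_2,\ 1+p_2-\frac{p_2^2}{1+\kappa p_1}\Big),& z(t)&=(t^\varrho,\ \varrho t^{\varrho-1});\\
g&=\Big(1+p_1,\ 1+p_2-\frac{p_2^2}{1+p_1},\ 1+p_2+p_3\Big),& z(t)&=(1,\ t^{-1},\ \log t).
\end{align*}
In each case, direct substitution shows that $Y(t)=e^t\,\mathrm{diag}\,z(t)$ satisfies
\[
0\le\G(Y)-\dot Y\le KI\le e^{-t/2}Y
\]
for large $t$. So $Y$ is a subsolution, and $\Lambda\exp(-2e^{-t/2})Y$ is a supersolution for $\Lambda\ge e^2$. Hence $P_0\asymp Y$. In the first case $V(T,v_1)\asymp T^\varrho e^T$, where $\varrho\in(0,1)$ is arbitrary. In the second, $V(T,v_3)\asymp e^T\log T$. Thus the order $O(\log T)$ in Theorem \ref{main} cannot be improved, and the correction need not be a power. Iterated logarithms in other monotone matrix flows were found by Haiden et al. \cite{HKKP2023}.

The power law also fails if $\ell$ is only semi-definite. For $dX_1=u\,ds+X_2(s-)d\tilde N_{12}$, $dX_2=0$, $\ell=u^2$ and $H=I$, the RIDE is $\dot p_1=-p_1^2$, $\dot p_2=p_1$. Hence $V(T,v_2)=1+\log(1+T)$.
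\end{myex}

\section{Concluding remarks}

For SLQP problems with constant coefficients, a positive definite running cost and a nonnegative terminal weight, the optimal cost from each nonzero initial state either has an exact positive exponential rate or follows a power law with a rational exponent (Theorem \ref{main}). No condition is placed on stabilizability or on the invertibility of the jump maps. In the second case the exponent can be found from algebraic Riccati equations, although the discounted problem need not give the correct constant.

Three questions remain. The proof does not give a formula for $\Gamma$ in terms of the coefficients. For $\Gamma=0$, there is a gap between the exponent $2^{n-1}$ of Example \ref{ex2} and the bound $\frac23(4^n-1)$ of Proposition \ref{bound}. Finally, Example \ref{ex4} suggests asking whether the correction to a positive rate is always comparable to a product of real powers of $T$ and of its iterated logarithms.

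\begin{thebibliography}{99}

\bibitem{ACMZ2001} M. Ait Rami, X. Chen, J. B. Moore and X. Y. Zhou, Solvability and asymptotic behavior of generalized Riccati equations arising in indefinite stochastic LQ controls, \emph{IEEE Trans. Automat. Control}, {\bf 46}(3), 428-440, 2001.

\bibitem{AKG1977} M. Athans, R. Ku and S. B. Gershwin, The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty, \emph{IEEE Trans. Automat. Control}, {\bf 22}(3), 491-495, 1977.

\bibitem{BewleyKohlberg1976} T. Bewley, E. Kohlberg, The asymptotic theory of stochastic games, \emph{Math. Oper. Res.}, {\bf 1}(3), 197-208, 1976.

\bibitem{Bismut1976} J. M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.}, {\bf 14}(3), 419-444, 1976.

\bibitem{BCR1998} J. Bochnak, M. Coste and M. F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

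\bibitem{BGV2015} J. Bolte, S. Gaubert and G. Vigeral, Definable zero-sum stochastic games, \emph{Math. Oper. Res.}, {\bf 40}(1), 171-191, 2015.

\bibitem{CallierWillems1981} F. M. Callier, J. L. Willems, Criterion for the convergence of the solution of the Riccati differential equation, \emph{IEEE Trans. Automat. Control}, {\bf 26}(6), 1232-1242, 1981.

\bibitem{Carr1998} P. Carr, Randomization and the American put, \emph{Rev. Financ. Stud.}, {\bf 11}(3), 597-626, 1998.

\bibitem{ChenLiZhou1998} S. P. Chen, X. J. Li and X. Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, \emph{SIAM J. Control Optim.}, {\bf 36}(5), 1685-1702, 1998.

\bibitem{CrandallLiggett1971} M. G. Crandall, T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, \emph{Amer. J. Math.}, {\bf 93}(2), 265-298, 1971.

\bibitem{DWXZ2026} K. Ding, J. Q. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach, arXiv:2605.13204, 2026.

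\bibitem{DWuXZ2026} K. Ding, F. Wu, J. Xiong and X. Y. Zhang, Closed-loop solvability of infinite-horizon stochastic linear-quadratic problem for Markov regime-switching jump-diffusion system, arXiv:2607.24004, 2026.

\bibitem{DriesMiller1996} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.}, {\bf 84}(2), 497-540, 1996.

\bibitem{GaubertQu2014} S. Gaubert, Z. Qu, The contraction rate in Thompson's part metric of order-preserving flows on a cone: application to generalized Riccati equations, \emph{J. Differential Equations}, {\bf 256}(8), 2902-2948, 2014.

\bibitem{GaubertVigeral2012} S. Gaubert, G. Vigeral, A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces, \emph{Math. Proc. Cambridge Philos. Soc.}, {\bf 152}(2), 341-363, 2012.

\bibitem{HKKP2023} F. Haiden, L. Katzarkov, M. Kontsevich and P. Pandit, Semistability, modular lattices, and iterated logarithms, \emph{J. Differential Geom.}, {\bf 123}(1), 21-66, 2023.

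\bibitem{LiWuYu2018} N. Li, Z. Wu and Z. Y. Yu, Indefinite stochastic linear-quadratic optimal control problems with random jumps and related stochastic Riccati equations, \emph{Sci. China Math.}, {\bf 61}(3), 563-576, 2018.

\bibitem{LiShi2022} Z. X. Li, J. T. Shi, Closed-loop solvability of stochastic linear-quadratic optimal control problems with Poisson jumps, arXiv:2208.13401, 2022.

\bibitem{MSS2026} \emph{Maximal stabilizable subspace of stochastic linear systems}, preprint, arXiv:2612.42254.

\bibitem{MWY2021} H. W. Mei, Q. M. Wei and J. M. Yong, Optimal ergodic control of linear stochastic differential equations with quadratic cost functionals having indefinite weights, \emph{SIAM J. Control Optim.}, {\bf 59}(1), 584-613, 2021.

\bibitem{Miller1994} C. Miller, Expansions of the real field with power functions, \emph{Ann. Pure Appl. Logic}, {\bf 68}(1), 79-94, 1994.

\bibitem{OliuVigeral2013} M. Oliu-Barton, G. Vigeral, A uniform Tauberian theorem in optimal control, in \emph{Advances in Dynamic Games}, 199-215, Birkh\"auser, Boston, 2013.

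\bibitem{Shayman1986} M. A. Shayman, Phase portrait of the matrix Riccati equation, \emph{SIAM J. Control Optim.}, {\bf 24}(1), 1-65, 1986.

\bibitem{Sturm2000} J. F. Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.}, {\bf 10}(4), 1228-1248, 2000.

\bibitem{SLY2016} J. R. Sun, X. Li and J. M. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.}, {\bf 54}(5), 2274-2308, 2016.

\bibitem{SWY2022} J. R. Sun, H. X. Wang and J. M. Yong, Turnpike properties for stochastic linear-quadratic optimal control problems, \emph{Chinese Ann. Math. Ser. B}, {\bf 43}(6), 999-1022, 2022.

\bibitem{SY2018} J. R. Sun, J. M. Yong, Stochastic linear quadratic optimal control problems in infinite horizon, \emph{Appl. Math. Optim.}, {\bf 78}(1), 145-183, 2018.

\bibitem{Wonham1968} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control}, {\bf 6}, 681-697, 1968.

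\bibitem{ZhangDongMeng2020} F. Zhang, Y. C. Dong and Q. X. Meng, Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients, \emph{SIAM J. Control Optim.}, {\bf 58}(1), 393-424, 2020.

\bibitem{Zijm1987} W. H. M. Zijm, Asymptotic expansions for dynamic programming recursions with general nonnegative matrices, \emph{J. Optim. Theory Appl.}, {\bf 54}(1), 157-191, 1987.

\end{thebibliography}
\end{document}
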